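\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\myqed}{\hfill\mbox{$\diamond$}}
\newcommand{\minlike}{\textsc{Minimum Like}}
\newcommand{\minutil}{\textsc{Minimum Utility}}

\begin{document}

\title{A Simple Counterexample for Non-wasteful Mechanisms in Monotone and Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple Counterexample in Monotone and Online Fair Division}
\institute{}
\maketitle

\begin{abstract}
Aleksandrov and Walsh proved that, when utilities are monotone and every item must be allocated on arrival, no non-wasteful mechanism is strategy-proof, envy-free, envy-free up to some item (EF1) or Pareto efficient. We derive all four statements from one utility function, under which the recipient of the first item is the only agent to end with positive utility. The argument covers randomized mechanisms and any number $n\geq 2$ of agents, and it has no case analysis. It also strengthens the Pareto result to identical utilities with 0/1 marginals. A second example yields their other four impossibility theorems for two agents, with wasteful mechanisms included.
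\end{abstract}

\section{Introduction}

A food bank has to hand out today's donation before it learns about tomorrow's. A natural policy is to give each item to someone who can use it now, whenever there is such a person. Mechanisms that follow this policy are called \emph{non-wasteful}. They can behave well with additive utilities \cite{aagw}. However, Aleksandrov and Walsh \cite{aw} showed that they fail each of the basic axioms once utilities are only assumed to be monotone. Their paper has twelve theorems and does not label one as the main theorem. We take it to be this impossibility, which is the first result announced in their introduction and consists of their Theorems 1, 2, 4 and 5.

\begin{quote}
\textbf{Main theorem} \cite{aw}. No non-wasteful online mechanism is
\begin{enumerate}
\item[(a)] strategy-proof, even for identical utilities with 0/1 marginals;
\item[(b)] envy-free ex post or ex ante, even for utilities with 0/1 marginals;
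\item[(c)] EF1, even for identical utilities with 0/1 marginals; or
\item[(d)] Pareto efficient ex post or ex ante, even for identical utilities.
\end{enumerate}
\end{quote}

The original proof builds a separate problem for each part. We show that the four failures have a common cause. Suppose that single items are worthless, but suitable pairs and triples are not. Somebody must receive the first item. This agent is then the only bidder for the second item, and again for the third. The other agents are left with nothing of value, which is unfair. It also makes it profitable to lie in order to get the first item. Finally, it is inefficient if a later item could have replaced one of the three.

Section~\ref{sec:general} turns this into a proof of the main theorem for every $n\geq 2$, with 0/1 marginals in (d) as well. We then cover the remaining eight theorems of \cite{aw}. Section~\ref{sec:nonzero} obtains the four negative ones, for two agents as in \cite{aw}, from one further lemma. Section~\ref{sec:mech} records the standard short arguments for the four positive ones. None of our proofs relies on an earlier result.

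\section{Related Work}

The additive model was proposed by Walsh \cite{walsh} and analysed by Aleksandrov et al.\ \cite{aagw}. The only proof of the whole main theorem that we know of is the original one \cite{aw}. It splits (a) into three cases, and settles (d) by following a tree of executions with four leaves. Its proof of (b) is already very short, and features an agent who values a pair of items but neither item alone. We borrow that idea. What we add is that giving such a utility to \emph{all} agents forces the outcome, and that one forced outcome proves (a), (c) and (d). Our Pareto improvement is modelled on the folklore example in which a greedy matching takes the middle edge of a three-edge path.

The closest later result is by Wang and Wei \cite[Theorem 3]{ww}. They prove a version of (c) for deterministic algorithms, under a different notion of non-wastefulness, using four items and an adversary with two cases. Their utilities are submodular, whereas ours are not. By comparison, our proof of (c) needs only three fixed items and the utility $\max(|B|-1,0)$. Kulkarni et al.\ \cite[Theorem 3.6]{kmnp} also start from worthless items that later turn out to be complements, in an adaptive argument about subsidies.

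For additive utilities, Wang and Wei \cite[Theorem 1]{ww} and Neoh, Peters and Teh \cite[Proposition 3.1]{npt} rule out even approximations of EF1. Our proof of Theorem~\ref{thm:add} is the three-item argument of \cite[Theorem 6]{aw} in the symmetric form used in \cite{ww}. Elkind et al.\ \cite[Proposition 3.5]{ellnt} give a three-item argument against EFX that is as short as ours. The contribution of Section~\ref{sec:nonzero} is to get four theorems from one example, including a proof for strategy-proofness that does not assume non-wastefulness. Lastly, the EF1 guarantee for serving a poorest agent also appears in \cite{ellnt,mp}.

\section{The Model}

We work in the model of \cite{aw}. There are $n\geq 2$ agents, and items $o_1,\ldots,o_m$ arrive in this order. Agent $i$ has a utility $u_i(B)$ for each bundle $B$ of items. Utilities are \emph{monotone}: $u_i(\emptyset)=0$, and each \emph{marginal} $u_i(B\cup\{o\})-u_i(B)$ with $o\notin B$ is non-negative. They are \emph{identical} if all agents have the same function, and \emph{additive} if $u_i(B)=\sum_{o\in B}u_i(\{o\})$. An \emph{allocation} $\pi=(\pi_1,\ldots,\pi_n)$ partitions the items that have arrived among the agents.

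In round $j$, each agent makes a non-negative bid for $o_j$. The bid is \emph{sincere} if it equals the agent's marginal for $o_j$ given their current bundle. A \emph{mechanism} then gives $o_j$ irrevocably to one agent, drawn from a distribution that depends only on the bids so far and on the current allocation. In particular, it does not know whether more items will come. It is \emph{non-wasteful} if it picks a positive bidder whenever there is one.

An item for which all bids are zero is still allocated, and we use this feature of the model. In \cite{aw}, its recipient is chosen at random. Our impossibility proofs allow any rule for this choice.

\section{Axiomatic Properties}

\begin{definition}[Strategy-proofness]
A mechanism is \emph{strategy-proof (SP)} in a problem if no agent who knows the problem can raise their expected final utility by bidding insincerely while the others bid sincerely. As in \cite{aw}, a misreport may depend on the item and on the current allocation.
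\end{definition}

The next two definitions concern the random final allocation $\pi$ under sincere bidding. An \emph{outcome} is an allocation that occurs with positive probability.

\begin{definition}[Envy-freeness]
A mechanism is \emph{envy-free ex post} if $u_i(\pi_i)\geq u_i(\pi_k)$ for all $i,k$ in every outcome, and \emph{envy-free ex ante} if these inequalities hold in expectation. It is \emph{EF1} \cite{budish,lmms} if, in every outcome and for all $i,k$ with $\pi_k\neq\emptyset$, some $o\in\pi_k$ satisfies $u_i(\pi_i)\geq u_i(\pi_k\setminus\{o\})$. It is \emph{EFX} \cite{ckmpsw} if every $o\in\pi_k$ with $u_i(\{o\})>0$ does.
\end{definition}

\begin{definition}[Pareto efficiency]
A mechanism is \emph{Pareto efficient ex post} if no outcome is dominated, that is, if no allocation is as good for all agents and better for one. It is \emph{Pareto efficient ex ante} if no distribution over allocations dominates that of $\pi$ in expected utilities.
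\end{definition}

A mechanism has a property on a domain of utilities if it has it in every problem from that domain. Envy-freeness ex post implies envy-freeness ex ante, by averaging. Pareto efficiency ex ante implies Pareto efficiency ex post, since a dominated outcome could be replaced by an allocation that dominates it. It is therefore enough to refute envy-freeness ex ante and Pareto efficiency ex post.

\section{General Marginal Utilities}\label{sec:general}

We prove the main theorem with the following problem.

\begin{example}\label{ex:one}
There are five items, and each of the $n\geq 2$ agents has the utility
\[
u(B)=\begin{cases}
0 & \text{if } |B|\leq 1 \text{ or } B=\{o_4,o_5\},\\
2 & \text{if } B\supsetneq\{o_1,o_2\},\\
1 & \text{otherwise.}
\end{cases}
\]
Subsets of a bundle worth 0 are worth 0, and supersets of a bundle worth 2 are worth 2. Hence $u$ is monotone. Removing one item from a bundle worth 2 leaves at least two items, among them $o_1$ or $o_2$, and so leaves utility at least 1. Hence all marginals are 0 or 1.\myqed
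\end{example}

We call the recipient of $o_1$ the \emph{winner}, and the other agents \emph{losers}.

\begin{lemma}\label{lem:one}
In Example~\ref{ex:one}, let the mechanism be non-wasteful and the bids be sincere from round 2 on. Then the winner ends with utility 2 and each loser with utility 0.
\end{lemma}

\begin{proof}
For $o_2$, and then again for $o_3$, the winner bids 1 and the empty-handed losers bid 0. So the winner gets $o_1,o_2,o_3$, and each loser gets a subset of $\{o_4,o_5\}$.\myqed
\end{proof}

\subsection{Strategy-Proofness}

\begin{theorem}\label{thm:sp}
For $n\geq 2$, every non-wasteful mechanism fails to be strategy-proof on identical utilities with 0/1 marginals.
\end{theorem}

\begin{proof}
Under sincere bidding in Example~\ref{ex:one}, some agent wins with probability at most $1/2$, and so expects at most 1 by Lemma~\ref{lem:one}. All sincere bids for $o_1$ are 0. By bidding 1 for it, this agent wins for certain and gets 2.\myqed
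\end{proof}

\subsection{Envy-Freeness}

Identical utilities do admit envy-freeness ex ante (Theorem~\ref{thm:pos}), so for (b) we have to change one agent. On the first two items, this gives the example used in \cite{aw}.

\begin{theorem}\label{thm:ef}
For $n\geq 2$, every non-wasteful mechanism fails to be envy-free, both ex post and ex ante, on utilities with 0/1 marginals.
\end{theorem}

\begin{proof}
In Example~\ref{ex:one}, change the utility of agent 1 to $|B|$. Agent 1 is then the only positive bidder in rounds 1, 2 and 3. In every outcome, agent 2 values their own bundle at 0 and that of agent 1 at 2.\myqed
\end{proof}

\begin{theorem}\label{thm:ef1}
For $n\geq 2$, every non-wasteful mechanism fails to be EF1 on identical utilities with 0/1 marginals.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one}, a loser has utility 0 and the winner's bundle is worth 2. Removing an item lowers this by at most 1.\myqed
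\end{proof}

\subsection{Pareto Efficiency}

\begin{theorem}\label{thm:pe}
For $n\geq 2$, every non-wasteful mechanism fails to be Pareto efficient, both ex post and ex ante, on identical utilities with 0/1 marginals.
\end{theorem}

\begin{proof}
Take any outcome in Example~\ref{ex:one}. Give instead $\{o_1,o_2,o_4\}$ to the winner and $\{o_3,o_5\}$ to one loser. These bundles are worth 2 and 1. By Lemma~\ref{lem:one}, the new allocation dominates the outcome.\myqed
\end{proof}

This completes the proof of the main theorem. Theorem~\ref{thm:pe} is stronger than (d), whose example in \cite{aw} has marginals equal to 2.

A reader who wants only one part can use fewer items. The arguments for (a) and (b) work if we stop after $o_2$, with the winner's utility being 1 rather than 2. The argument for (c) works if we stop after $o_3$, where $u(B)=\max(|B|-1,0)$.

Three items also suffice for (d) as originally stated. Let $o_1$ alone be worth 1, each other single item be worth 0, and each larger bundle be worth 2. The winner is the only positive bidder for $o_2$ and ends with 2, while the losers end with 0. Giving $\{o_2,o_3\}$ to the winner and $\{o_1\}$ to a loser dominates this.

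\section{Non-zero Marginal Utilities}\label{sec:nonzero}

We turn to Theorems 6, 8, 9 and 10 of \cite{aw}. In this section there are two agents, and mechanisms may be wasteful.

\begin{example}\label{ex:two}
There are three items. Let $h$ and $\ell$ be the additive utilities with item values
\[
h=(2,3,3),\qquad \ell=(2,1,3).
\]
Let $\ell^+$ agree with $\ell$, except that $\ell^+(\{o_1,o_2\})=4$. Under $\ell^+$, single items are worth 1 to 3, pairs are worth 4 or 5, and all three items are worth 6. So its marginals are non-zero too.\myqed
\end{example}

Whichever of these utilities the agents have, both sincerely bid 2 for $o_1$. Given a mechanism, we can thus number the agents once and for all so that the event $E$ that agent 1 gets $o_1$ has positive probability.

\begin{lemma}\label{lem:two}
Let $u_1,u_2\in\{h,\ell,\ell^+\}$, and let the mechanism be EF1 in this problem and in its restriction to $o_1,o_2$. With sincere bids and given $E$, agent 2 gets $o_2$. Moreover, agent 1 gets $o_3$ if $u_1=h$, and agent 2 gets $o_3$ if $u_2\in\{\ell,\ell^+\}$.
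\end{lemma}

\begin{proof}
Take the three claims in order. If one fails, the agent it names holds $\emptyset$, $\{o_1\}$ or $\{o_2\}$ respectively, and the other agent holds two items. The named agent strictly prefers each of these two items to their own bundle, which violates EF1.\myqed
\end{proof}

\begin{theorem}\label{thm:add}
For $n=2$, no mechanism is EF1 on positive additive utilities.
\end{theorem}

\begin{proof}
With $(u_1,u_2)=(h,\ell)$, Lemma~\ref{lem:two} would give $o_3$ to both agents.\myqed
\end{proof}

The same bids arise when the utilities are identical and one agent lies about $o_2$. The mechanism cannot tell which agent that is.

\begin{theorem}\label{thm:ef1sp}
For $n=2$, no mechanism is both EF1 and strategy-proof on identical positive additive utilities.
\end{theorem}

\begin{proof}
Suppose one is. Consider the run in which $E$ occurs, and then agent 1 bids by $h$ and agent 2 by $\ell$. In the problem $(\ell,\ell)$, agent 1 can bring this run about by lying only after $E$. By Lemma~\ref{lem:two}, sincerity earns them no further item after $E$. Strategy-proofness thus forces the run to give both $o_2$ and $o_3$ to agent 2 with probability 1. But in the problem $(h,h)$, agent 2 can bring about the same run by lying only after $E$. They then get $\{o_2,o_3\}$, whereas sincerity earns them only $\{o_2\}$ by Lemma~\ref{lem:two}.\myqed
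\end{proof}

The proof of \cite[Theorem 8]{aw} assumes that an agent who bids zero loses the item to one who bids positively. A wasteful mechanism need not behave in this way, and the proof above avoids the assumption.

\begin{theorem}\label{thm:ef1pe}
For $n=2$, no mechanism is both EF1 and Pareto efficient, ex post or ex ante, on identical utilities with non-zero marginals.
\end{theorem}

\begin{proof}
In the problem $(\ell^+,\ell^+)$, Lemma~\ref{lem:two} yields the outcome $(\{o_1\},\{o_2,o_3\})$ with utilities $(2,4)$. The allocation $(\{o_3\},\{o_1,o_2\})$ has utilities $(3,4)$.\myqed
\end{proof}

\begin{theorem}\label{thm:efx}
For $n=2$, no mechanism is EFX on identical positive additive utilities.
\end{theorem}

\begin{proof}
On this domain EFX implies EF1. In the problem $(\ell,\ell)$, Lemma~\ref{lem:two} then yields the outcome $(\{o_1\},\{o_2,o_3\})$. Agent 1 is still envious after $o_2$ is removed.\myqed
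\end{proof}

\section{The Two Mechanisms}\label{sec:mech}

For completeness, we finish with Theorems 3, 7, 11 and 12 of \cite{aw}. We claim no new idea here. The EF1 proof is the last-job argument for Graham's list scheduling \cite{graham}, and the other two proofs condense those in \cite{aw}.

An agent's \emph{declared utility} is the sum of their bids for the items they hold. With sincere bids, this sum telescopes to their true utility. \minutil\ gives each item to a uniformly random agent among those of least declared utility. \minlike\ applies this rule to the positive bidders only, and picks uniformly among all agents if there are none. A mechanism is \emph{online strategy-proof} if, with the past fixed and the others sincere, no agent can raise their expected utility at the end of the current round by misreporting in that round.

\begin{theorem}\label{thm:pos}
(i) With identical utilities, \minutil\ is EF1, and so is \minlike\ if the marginals are also non-zero. (ii) With identical utilities, both mechanisms are envy-free ex ante. (iii) \minlike\ is online strategy-proof.
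\end{theorem}

\begin{proof}
(i) With non-zero marginals all sincere bids are positive and the mechanisms coincide, so consider \minutil. Let $u$ be the common utility, $o$ the last item given to agent $k$, and $\rho$ the allocation just before $o$ arrived. For every agent $i$,
\[
u(\pi_k\setminus\{o\})=u(\rho_k)\leq u(\rho_i)\leq u(\pi_i).
\]

(ii) Neither the mechanisms nor the utilities depend on the agents' names. Hence $\pi_i$ and $\pi_k$ have the same distribution.

(iii) An agent's expected gain in a round is their true marginal times their chance of getting the item. If the marginal is zero, the bid is irrelevant. Otherwise the sincere bid is positive, and all positive bids give the same chance. A zero bid gives chance 0 unless all other bids are zero, in which case the sincere bid already gives chance 1.\myqed
\end{proof}

\section{Conclusions}

With complementary items, non-wastefulness can let the first round decide everything. This one observation proves the main theorem of \cite{aw} for all $n\geq 2$, and extends its Pareto part to 0/1 marginals. Table~\ref{tab:one} shows where each theorem of \cite{aw} is proved above. Example~\ref{ex:one} depends on complementarities and on the rule that every item is allocated. It does not address submodular utilities, or models in which items may be discarded.

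\begin{table}
\centering
\caption{The twelve theorems of \cite{aw} and their proofs in this paper.}\label{tab:one}
\begin{tabular}{|l|c|c|l|}\hline
statement & in \cite{aw} & here & argument\\\hline\hline
non-wasteful: no SP & T1 & T\ref{thm:sp} & Example~\ref{ex:one}\\
non-wasteful: no envy-freeness & T2 & T\ref{thm:ef} & Example~\ref{ex:one}, one agent changed\\
non-wasteful: no EF1 & T4 & T\ref{thm:ef1} & Example~\ref{ex:one}\\
non-wasteful: no efficiency & T5 & T\ref{thm:pe} & Example~\ref{ex:one}\\\hline
two agents: no EF1 & T6 & T\ref{thm:add} & Example~\ref{ex:two}, $(h,\ell)$\\
two agents: no EF1 with SP & T8 & T\ref{thm:ef1sp} & Example~\ref{ex:two}, $(\ell,\ell)$ and $(h,h)$\\
two agents: no EF1 with efficiency & T9 & T\ref{thm:ef1pe} & Example~\ref{ex:two}, $(\ell^+,\ell^+)$\\
two agents: no EFX & T10 & T\ref{thm:efx} & Example~\ref{ex:two}, $(\ell,\ell)$\\\hline
the two mechanisms & T3, T7, T11, T12 & T\ref{thm:pos} & standard\\\hline
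\end{tabular}
\end{table}

\begin{thebibliography}{12}

\bibitem{aagw}
Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division: analysing a food bank problem. In: IJCAI 2015, pp. 2540--2546 (2015)

\bibitem{aw}
Aleksandrov, M., Walsh, T.: Monotone and online fair division. In: KI 2019. LNCS, vol. 11793, pp. 60--75. Springer (2019). arXiv:2006.15891

\bibitem{budish}
Budish, E.: The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. Journal of Political Economy 119(6), 1061--1103 (2011)

\bibitem{ckmpsw}
Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.: The unreasonable fairness of maximum Nash welfare. In: ACM EC 2016, pp. 305--322 (2016)

\bibitem{ellnt}
Elkind, E., Lam, A., Latifian, M., Neoh, T.Y., Teh, N.: Temporal fair division of indivisible items. arXiv:2410.14593 (2024)

\bibitem{graham}
Graham, R.L.: Bounds for certain multiprocessing anomalies. Bell System Technical Journal 45(9), 1563--1581 (1966)

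\bibitem{kmnp}
Kulkarni, P., Mehta, R., Narayan, V.V., Ponitka, T.: Online fair division with subsidy: when do envy-free allocations exist, and at what cost? arXiv:2510.13633 (2025)

\bibitem{lmms}
Lipton, R.J., Markakis, E., Mossel, E., Saberi, A.: On approximately fair allocations of indivisible goods. In: ACM EC 2004, pp. 125--131 (2004)

\bibitem{mp}
Melissourgos, T., Protopapas, N.: Online EFX allocations with predictions. arXiv:2508.04779 (2025)

\bibitem{npt}
Neoh, T.Y., Peters, J., Teh, N.: Online fair division with additional information. In: ICML 2026. arXiv:2505.24503

\bibitem{walsh}
Walsh, T.: Allocation in practice. In: KI 2014, pp. 13--24. Springer (2014)

\bibitem{ww}
Wang, Y., Wei, T.: Online fair allocations with binary valuations and beyond. arXiv:2505.24321, version dated June 2, 2025

\end{thebibliography}

\end{document}
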